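# Dimension Two Is Critical for Differentially Private Stochastic Gradient MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Markov chain Monte Carlo (SG-MCMC) is differentially private when its step sizes have a small sum, and this restriction puts a floor under its mean square error (MSE). Known bounds on the floor contain a constant that depends on the posterior, and it can be exponential in the data size when the posterior is multimodal. We ask whether a different sampler, covered by the same privacy analysis, can remove this dependence. We show that this is possible exactly when the parameter has dimension $r\le2$. In the plane, we construct a sampler that matches the privacy and accuracy of exact posterior draws, up to constants, for all Lipschitz log-likelihoods on a square. For $r\ge3$ and $N$ records, constant accuracy requires a worst-case privacy loss of order $N^{r-2}/\log^rN$, and this order is attained. Both results are part of a determination of the minimax MSE for every dimension and every order of smoothness.

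## 1 Introduction

Bayesian inference is often applied to sensitive records, and its own randomness can be used to protect them. An exact posterior draw is differentially private when each record has a bounded effect on the log-likelihood (Dimitrakakis et al., 2014; Wang et al., 2015). Exact draws are rarely available, however, and a Markov chain that has not mixed need not inherit their guarantee.

SG-MCMC avoids this difficulty. Each update sees the data only through a gradient with Gaussian noise, so the whole trajectory is private whether or not the chain mixes (Wang et al., 2015). Li et al. (2017) sharpened this analysis with the moments accountant of Abadi et al. (2016), aiming at step sizes large enough for non-convex posteriors. Their conditions bound the sum $S$ of the normalized step sizes. Their MSE bound then contains a term of order $1/S$ that remains however many iterations are run.

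The constant in front of this term comes from the Poisson equation of the Langevin diffusion, and it depends on the posterior. With $N$ records, two modes can be separated by a barrier of height proportional to $N$, which the diffusion takes time $e^{\Omega(N)}$ to cross (Bovier et al., 2004). By contrast, $S$ exact draws have a comparable privacy loss and give MSE $O(1/S)$ on every landscape.

The privacy analysis does not depend on where the gradients are evaluated. A sampler may jump between modes, change its temperature, or survey the landscape first. Can such a sampler do as well as exact draws on every posterior?

In this paper, we show that the answer depends on the dimension $r$. Suppose the parameter lies in $[0,1]^r$, and each log-likelihood has its first $\beta$ derivatives bounded by $L$. The smallest worst-case MSE is then of order

$$
\frac1S+e^{-\Theta(S/S_*)},\qquad\text{where}\quad S_*=\frac1{\log^2M}\Big(\frac M{\log M}\Big)^{(r-2)/\beta},\quad M=NL. \tag{1}
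$$

For $r\le2$ the threshold $S_*$ is bounded, and the landscape costs nothing, not even a logarithm. For $r\ge3$ the threshold grows polynomially in $N$, for every $\beta$.

## 2 Preliminaries

The database is $X=(d_1,\dots,d_N)$, and the parameter lies in $\Theta=[0,1]^r$. The prior $p$ is an arbitrary known probability measure on $\Theta$. We write $\ell_i(\theta)=-\log p(d_i\mid\theta)$ and $U=\sum_i\ell_i$, so the posterior is $\pi\propto e^{-U}p$. For a measurable test function $\phi:\Theta\to[0,1]$, the posterior average is $\bar\phi=\int\phi\,d\pi$.

**Assumption 1.** For a fixed integer $\beta\ge1$, each $\ell_i$ is $C^\beta$, and $\|D^k\ell_i\|\le L$ on $\Theta$ for $1\le k\le\beta$.

For $\beta=1$ this is the usual Lipschitz condition, under which clipping at norm $L$ has no effect. Every function $f$ satisfying these bounds is a possible loss, up to an additive constant: take a binary label with success probability $ae^{-f(\theta)}$, for a small $a>0$.

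We assume $M=NL\ge2$, and normalize $U$ to have Lebesgue integral zero. The positive constants $c$ and $C$ depend only on $r$ and $\beta$, and may change from line to line.

### 2.1 Differential Privacy and the Moments Accountant

**Definition 1 (Differential Privacy).** Two databases are adjacent if they differ in one record. A mechanism with output law $\mathbb P_X$ is $(\epsilon,\delta)$-DP if $\mathbb P_X(E)\le e^\epsilon\,\mathbb P_{X'}(E)+\delta$ for all events $E$ and all adjacent $X,X'$.

The moments accountant is $\alpha(\lambda)=\sup\log\mathbb E_X(d\mathbb P_X/d\mathbb P_{X'})^\lambda$, where the supremum is over adjacent pairs. For each $\lambda>0$, the mechanism is $(\epsilon,\delta)$-DP with $\delta=e^{\alpha(\lambda)-\lambda\epsilon}$ (Abadi et al., 2016).

### 2.2 Noisy-Gradient Samplers

**Definition 2 (Noisy-Gradient Sampler).** At step $t$, the sampler chooses a point $\theta_t\in\Theta$ and a step size $s_t>0$, using its past observations and its own randomness. It observes

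$$
G_t=\frac N\tau\sum_{i\in J_t}\nabla\ell_i(\theta_t)+\mathcal N(0,s_t^{-1}I),
$$

where $J_t$ is a fresh, unobserved, uniformly random minibatch of size $\tau$. After a bounded number of steps it returns a weighted sample, whose average $\hat\phi$ estimates $\bar\phi$. The sequence $(\theta_t,s_t,G_t)_t$ is the *transcript*. The sampler has *budget* $S$ if $\sum_ts_t\le S$ on every run.

The Langevin algorithm of Li et al. (2017), confined to $\Theta$, is the case $s_t=\eta_t/N$ with update $\theta_{t+1}=\theta_t-s_tG_t$ plus a prior term. The Hamiltonian and thermostat variants also fit the definition. Their Theorems 3 and 4 allow a budget of order $\epsilon^2/(L^2\log(1/\delta))$. The following standard form of this calculation applies to all samplers.

**Lemma 1.** Given $N,L,S$ and $\delta\in(0,1)$, there is $s_0>0$ such that every sampler with budget $S$ and steps $s_t\le s_0$ has an $(\epsilon,\delta)$-DP transcript, where

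$$
\epsilon=3L^2S+\sqrt{12L^2S\log(1/\delta)}. \tag{2}
$$

**Proof.** See Section A of the Supplementary Material (SM).

Exact sampling is our benchmark. Replacing a record changes $\log(d\pi/dp)$ by at most $2\sqrt rL$. Hence $\lceil S\rceil$ independent posterior draws, for $S\ge1$, satisfy (2) up to a constant factor (Bun and Steinke, 2016). Their MSE is at most $1/(4S)$.

## 3 Privacy and Utility Analysis for Non-Convex Posteriors

We first construct a sampler whose mixing time does not depend on the landscape. We then give matching utility bounds, and convert them into bounds on the privacy loss.

### 3.1 A Multilevel Sampler

The sampler uses three tools. The first turns gradients into differences of $U$.

**Lemma 2.** Let $\mu,\nu$ be known probability measures on $\Theta$ that have a coupling with $|x-y|\le D$. For any $v>0$, one can use $m$ steps of size $D^2/(vm)$ to produce a variable within total variation distance $MD/\sqrt{vm}$ of

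$$
\int U\,d(\mu-\nu)+\mathcal N(0,v).
$$

We call this a *measurement* with variance $v$ and cost $D^2/v$. Our algorithms make a bounded number of measurements. We take $m$ so large that Lemma 1 applies and the total variation errors sum to at most $e^{-S}$. This error is absorbed in all the bounds below, so we treat measurements as exactly Gaussian.

A *cell of level $j$* is a member of the dyadic partition of $\Theta$ into cubes of side $2^{-j}$. Let $Q_j(x)$ be the cell containing $x$, and let $\bar U(Q)$ be the Lebesgue average of $U$ over $Q$. The second tool is a pilot run that spreads its budget evenly.

**Lemma 3.** For any depth $n$, a budget $S'$ gives unbiased Gaussian estimates $\hat U(Q)$ of $\bar U(Q)$ for all cells of levels $j\le n$, with

$$
\operatorname{Var}\hat U(Q)\le\frac{C\,\Gamma_j}{S'},\qquad\Gamma_j=\sum_{i=1}^j2^{(r-2)i}.
$$

The third tool implements the acceptance rule of Barker (1965).

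**Lemma 4.** From independent $\mathcal N(a,1)$ observations with $a$ unknown, one can generate a coin with success probability exactly $1/(1+e^a)$. The number $\nu$ of observations used satisfies $\mathbb P(\nu>i)\le0.7^i$ for every $a$.

**Proof of Lemmas 2–4.** See Section B of the SM.

We also need to pass from cell averages to a function. Let $2^n\ge\beta$. For each cell $Q$ of level $n$, fix a cube in $\Theta$ that contains $Q$ and consists of $\beta^r$ such cells. Call these cells the *stencil* of $Q$. Given numbers $u(\omega)$ indexed by the stencil, let $\mathcal I_Q[u]$ be the polynomial of degree less than $\beta$ in each variable that has these cell averages. Section B shows that, for constants $\Lambda\ge1$ and $\Lambda'$,

$$
\sup_Q|\mathcal I_Q[u]|\le\Lambda\max_\omega|u(\omega)|,\qquad\sup_Q|\mathcal I_Q[\bar U]-U|\le\Lambda'M2^{-\beta n}. \tag{3}
$$

Put $\kappa=1/40$. From now on, $n$ is the least positive integer with $2^n\ge\beta$ and $\Lambda'M2^{-\beta n}\le\kappa n$. Then $n2^{\beta n}\asymp M$, and therefore

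$$
n\asymp\log M,\qquad S_*\asymp2^{(r-2)n}/n^2. \tag{4}
$$

Let $K$ be the least positive integer with $2^{K-1}\ge n$. Set $j_0=0$, and $j_k=2^{k-1}$ for $1\le k<K$. The pilot, with $\hat U(\Theta)=0$, defines the potentials

$$
U_k(x)=U(x)-\bar U(Q_{j_k}(x))+\hat U(Q_{j_k}(x))\quad(k<K),\qquad U_K(x)=\mathcal I_{Q_n(x)}[\hat U](x).
$$

Let $\pi_k\propto e^{-U_k}p$ and $g_k=U_k-U_{k+1}$. Then $\pi_0$ is the posterior, while $\pi_K$ is known once the pilot has been run.

The value $g_k(x)$ is a known number plus $\bar U(Q_{j_{k+1}}(x))-\bar U(Q_{j_k}(x))$, where $U(x)$ replaces the first average if $k=K-1$. This difference involves only a single cell of level $j_k$. Two measurements of variance $1/2$ therefore give an observation

$$
g_k(y)-g_k(x)+\mathcal N(0,1)\quad\text{at cost }4r\,4^{-j_k}, \tag{5}
$$

however far apart $x$ and $y$ are.

> **Algorithm 1: Multilevel Private Sampler**
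>
> **Require:** a budget $S\ge1$. Set $T=\lceil c_0S\rceil$ for a small constant $c_0$, and $R_k=\lceil3e^{6\kappa2^k}\rceil$.
>
> 1. Run the pilot of Lemma 3 with depth $n$ and budget $S/2$.
> 2. From any $x_0\in\Theta$, compute $x_t=\mathrm{Move}_0(x_{t-1})$ for $t=1,\dots,2T$.
> 3. Return $x_{T+1},\dots,x_{2T}$ with equal weights. If at any time the next measurement would exceed the total budget $S$, stop and return $x_0$ instead.
>
> $\mathrm{Move}_K(x)$ returns a fresh draw from $\pi_K$.
>
> $\mathrm{Move}_k(x)$, for $k<K$, repeats the following $R_k$ times and then returns $x$:
>
> - Set $y=\mathrm{Move}_{k+1}(x)$.
> - Replace $x$ by $y$ with probability $1/(1+e^{g_k(y)-g_k(x)})$, using (5) and Lemma 4.

**Remark 1.** In the plane $\Gamma_j=j$, so the largest of the $4^j$ pilot errors at level $j$ is $O(j/\sqrt S)$. Correcting errors of this size takes $e^{O(j/\sqrt S)}$ acceptance tests, and each test costs only $O(4^{-j})$. Once $S$ exceeds a constant, these costs are summable over all scales.

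### 3.2 Utility Bounds

**Theorem 5.** There is a constant $C_1$ with the following property. Let $S\ge1$, and suppose that either $r\le2$ or $S\ge C_1S_*\log M$. For every prior, database, minibatch size and test function, Algorithm 1 satisfies

$$
\mathbb E(\hat\phi-\bar\phi)^2\le\frac CS+\gamma,\qquad|\mathbb E\hat\phi-\bar\phi|\le\gamma,\qquad\text{where }\gamma=Ce^{-cS/(1+S_*)}.
$$

In particular, for $r\le2$ the MSE is at most $C/S$ and the bias is at most $Ce^{-cS}$.

**Proof.** See Section C of the SM.

For $r\le2$ and $\epsilon\le\log(1/\delta)$, Lemma 1 and Theorem 5 give an $(\epsilon,\delta)$-DP sampler with

$$
\mathbb E(\hat\phi-\bar\phi)^2\le C\,\frac{L^2\log(1/\delta)}{\epsilon^2}.
$$

This has the same form as the floor in Proposition 5 of Li et al. (2017). Here, however, the constant does not depend on $N$, the prior, the number of modes, or the barriers between them.

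We next consider all dimensions and all budgets. For a given prior, take the infimum over samplers with budget $S$ of the worst MSE over databases and test functions. Let $\mathrm{MSE}^*$ be the supremum of this quantity over priors.

**Theorem 6.** For all $r,\beta\ge1$, $M\ge2$, $S\ge1$ and $1\le\tau\le N$,

$$
c\Big(\frac1S+e^{-CS/S_*}\Big)\le\mathrm{MSE}^*\le C\Big(\frac1S+e^{-cS/S_*}\Big).
$$

The lower bound holds for the uniform prior and the single test function $\phi_0=\mathbf 1\{\theta^{(1)}<1/2\}$, where $\theta^{(1)}$ is the first coordinate. It applies to every estimator computed from the transcript.

**Proof.** See Sections D and E of the SM.

One might try to obtain the planar result by surveying the landscape once and sampling from the resulting estimate. The next result shows that this loses at least a logarithm.

**Proposition 7.** Let $r=2$ and $S\ge1$. If the points $\theta_t$ and steps $s_t$ are chosen independently of the observations, the worst-case MSE under the uniform prior is at least $c\,e^{-CS/\log M}$.

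**Proof.** See Section F of the SM.

### 3.3 Privacy Bounds

Theorem 6 concerns the budget, which gives only an upper bound on the privacy loss. We now show that a better accountant cannot remove the threshold. We allow full batches with arbitrary steps, or minibatches with $s_t\le(\tau/M)^2$. The latter condition says that the noise scale is at least the largest contribution of one record, as is also required by the subsampling lemma that Li et al. (2017) use.

**Theorem 8.** Let $M\ge C$, and let the prior be uniform. Consider a sampler with any budget, and suppose that $\tau=N$ or that all $s_t\le(\tau/M)^2$. If its transcript is $(\epsilon,1/10)$-DP and its MSE for $\phi_0$ is at most $1/100$ on every database, then

$$
\epsilon\ge cL^2S_*-4.
$$

**Proof.** See Section G of the SM.

Conversely, a budget $S=C(1+S_*)$ gives MSE at most $1/100$ by Theorem 6. Fix $L$ and $0<\delta\le1/10$, and let $N$ grow. By Lemma 1 and Theorem 8, the least privacy loss of such a transcript at this accuracy is

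$$
\epsilon=O(1)\quad\text{for }r\le2,\qquad\epsilon=\Theta\bigg(\frac{(N/\log N)^{(r-2)/\beta}}{\log^2N}\bigg)\quad\text{for }r\ge3.
$$

For example, Lipschitz models with three parameters require $\epsilon\asymp N/\log^3N$ in the worst case. Exact posterior draws reach the same accuracy with $\epsilon=O(1)$.

## 4 Related Work

Private MCMC has been developed further through noisy acceptance tests (Yıldırım and Ermiş, 2019; Heikkilä et al., 2019) and through privacy bounds for Langevin algorithms without convexity (Bertazzi et al., 2025). These works do not give accuracy that is uniform over landscapes. By Lemma 2, our budget lower bounds also cover tests that add Gaussian noise to $U(x)-U(y)$, when the noise is calibrated to the Lipschitz sensitivity $2L|x-y|$.

Accuracy guarantees beyond log-concavity usually depend on a functional inequality. Ganesh et al. (2023) implement a non-convex exponential mechanism under a log-Sobolev inequality. Chen et al. (2026) obtain high-accuracy samplers from stochastic gradients, using line integrals as in Lemma 2. Their bounds for non-convex potentials are proportional to a Poincaré or log-Sobolev constant, which can be $e^{\Omega(M)}$ under Assumption 1. Ou and Wang (2026) give tight stochastic-gradient complexities in fixed dimension for smooth, strongly convex potentials.

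The closest minimax theory is that of Holzmüller and Bach (2025), who study non-log-concave sampling on the cube over similar smoothness classes. They count exact function evaluations. Our cost is the total precision of noisy gradients, under which short-range comparisons are cheap, and this is what makes dimension two special. Like theirs, our lower bounds use the standard method of hidden bumps.

Several of our tools are known. Lemma 3 is a flow bound of the kind used for effective resistance (Lyons and Peres, 2016; Barooah and Hespanha, 2007), and the planar error growth is that of the Gaussian free field (Bolthausen et al., 2001). The recursion in Algorithm 1 is multilevel delayed acceptance (Christen and Fox, 2005; Lykkegaard et al., 2022). Lemma 4 is the Brownian form of the sequential test of Wald (1947), and Gonçalves et al. (2017) used exact Barker coins for intractable likelihoods. Section D uses a noisy knockout tournament (Feige et al., 1994) and a truncation argument for importance sampling (Chatterjee and Diaconis, 2018). To our knowledge, the hierarchy $U_k$, the landscape-free bound in the plane, and the sharp threshold (1) are new.

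## 5 Conclusion

We have determined how accurately a posterior average can be estimated by any sampler covered by the standard privacy analysis of SG-MCMC. With one or two parameters, noisy gradients match exact posterior draws on every landscape. With three or more, the worst-case error stays bounded away from zero until the budget exceeds a threshold that is polynomial in the data size.

Our results count privacy and not computation. The samplers take many small steps, and the constants depend on $r$ and $\beta$. The lower bounds concern guarantees that protect the whole transcript. They show that landscape-free guarantees in higher dimensions must hide intermediate states, access the data in another way, or assume more about the model.

## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.
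- A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics*, 1965.
- P. Barooah and J. P. Hespanha. Estimation on graphs from relative measurements. *IEEE Control Systems Magazine*, 2007.
- A. Bertazzi, T. Johnston, G. O. Roberts, and A. Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. arXiv:2502.17150, 2025.
- E. Bolthausen, J.-D. Deuschel, and G. Giacomin. Entropic repulsion and the maximum of the two-dimensional harmonic crystal. *Annals of Probability*, 2001.
- A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein. Metastability in reversible diffusion processes I. *Journal of the European Mathematical Society*, 2004.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.
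- F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
- J. A. Christen and C. Fox. Markov chain Monte Carlo using an approximation. *Journal of Computational and Graphical Statistics*, 2005.
- C. Dimitrakakis, B. Nelson, A. Mitrokotsa, and B. Rubinstein. Robust and private Bayesian inference. *ALT*, 2014.
- U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- A. Ganesh, D. Liu, S. Oh, and A. Thakurta. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. arXiv:2302.09699, 2023.
- F. B. Gonçalves, K. Łatuszyński, and G. O. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. arXiv:1709.07710, 2017.
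- M. Heikkilä, J. Jälkö, O. Dikmen, and A. Honkela. Differentially private Markov chain Monte Carlo. *NeurIPS*, 2019.
- D. Holzmüller and F. Bach. Convergence rates for non-log-concave sampling and log-partition estimation. *JMLR*, 2025.
- B. Li, C. Chen, H. Liu, and L. Carin. On connecting stochastic gradient MCMC and differential privacy. arXiv:1712.09097, 2017.
- M. B. Lykkegaard, T. J. Dodwell, C. Fox, G. Mingas, and R. Scheichl. Multilevel delayed acceptance MCMC. arXiv:2202.03876, 2022.
- R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- W. Ou and X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- A. Wald. *Sequential Analysis*. Wiley, 1947.
- Y.-X. Wang, S. Fienberg, and A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.
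- S. Yıldırım and B. Ermiş. Exact MCMC with differentially private moves. *Statistics and Computing*, 2019.

# Supplementary Material

## A Proof of Lemma 1

Put $\lambda=\sqrt{\log(1/\delta)/(3L^2S)}$. In this section only, implied constants may depend on $M$ and $\lambda$.

Consider one step of size $s\le1$, and let $g_J$ be the minibatch gradient, so $|g_J|\le M$. Relative to the standard Gaussian, $\sqrt s\,G$ has density

$$
f(y)=\mathbb E_J\exp\big(\sqrt s\langle g_J,y\rangle-s|g_J|^2/2\big).
$$

Thus $\log f=O(\sqrt s(1+|y|))$. By Jensen's inequality and Hoeffding's lemma, also $\log f=\sqrt s\langle\nabla U,y\rangle+O(s(1+|y|^2))$.

Let $f'$ and $U'$ correspond to an adjacent database, and put $Z=f/f'-1$. Under $f'$ we have $\mathbb EZ=0$ and

$$
\mathbb EZ^2=s|\nabla U-\nabla U'|^2+O(s^{3/2})\le4L^2s+O(s^{3/2}).
$$

The remainder in the second-order expansion of $(1+Z)^{\lambda+1}$ is at most $s^{3/2}e^{O(1+|y|)}$. Hence, for all $s$ below some $s_0$,

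$$
\mathbb E(1+Z)^{\lambda+1}\le\exp\big(3\lambda(\lambda+1)L^2s\big).
$$

Let $\mathcal L_t$ be the log-likelihood ratio of the first $t$ steps. Then $\exp(\lambda\mathcal L_t-3\lambda(\lambda+1)L^2\sum_{i\le t}s_i)$ is a supermartingale under the first database, as in Feldman and Zrnic (2021). It follows that $\alpha(\lambda)\le3\lambda(\lambda+1)L^2S$, which gives (2). ∎

## B Proofs of Lemmas 2–4 and of (3)

**Lemma 2.** For $t=1,\dots,m$, independently draw $(x_t,y_t)$ from the coupling, and draw $\theta_t$ uniformly on the segment between them. Consider the average of $\langle x_t-y_t,G_t\rangle$.

Conditionally on the points and minibatches, its Gaussian part has variance at most $v$. Add independent noise to make this variance exactly $v$. The remaining part is an average of $m$ independent variables bounded by $DM$, whose mean is $\int U\,d(\mu-\nu)$ by the fundamental theorem of calculus. Its error $\zeta$ therefore satisfies $\mathbb E|\zeta|\le DM/\sqrt m$. Finally, $\mathcal N(\zeta,v)$ and $\mathcal N(0,v)$ are within $|\zeta|/\sqrt v$ in total variation. ∎

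**Lemma 3.** Call two level-$n$ cells that share a face an *edge*. For each edge, measure the difference of the two averages with variance $v=r2^{(r-2)n}/S'$. The translation coupling has $D=2^{-n}$, and there are at most $r2^{rn}$ edges. The total cost is thus at most $S'$.

Let $\Theta=Q_0\supset\dots\supset Q_j=Q$ be the ancestors of $Q$, and put $m_i=2^{n-i}$. Consider two level-$i$ cells that share a face. The difference of their averages is a mean of $m_i^r$ differences between level-$n$ cells, each of which telescopes along a straight path of $m_i$ edges. An edge lies on at most $m_i$ of these paths, so its coefficient is at most $m_i^{1-r}$ in absolute value.

Now $\bar U(Q_i)-\bar U(Q_{i-1})$ is the mean of $\bar U(Q_i)-\bar U(Q')$ over the children $Q'$ of $Q_{i-1}$. Each $Q'$ is reached from $Q_i$ by at most one move in each coordinate direction. Hence $\bar U(Q_i)-\bar U(Q_{i-1})$ is a linear combination of edge differences. Its coefficient vector $F_i$ has entries bounded by $m_i^{1-r}$, and at most $r(2m_i)^r$ of them are nonzero. For $i\le k$,

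$$
|\langle F_i,F_k\rangle|\le r(2m_k)^r\,m_i^{1-r}m_k^{1-r}=r2^r\,2^{i-k}m_i^{2-r}.
$$

Define $\hat U(Q)$ by applying $F_1+\dots+F_j$ to the measurements. This estimate is unbiased because $\bar U(\Theta)=0$, and its variance is at most

$$
3r2^rv\sum_{i=1}^jm_i^{2-r}=3r^22^r\,\Gamma_j/S'.\qquad∎
$$

**Lemma 4.** Join the partial sums of the observations by independent Brownian bridges, which does not require knowing $a$. The result is a Brownian motion $Z_t$ with drift $a$. Declare success if it first leaves $(-\frac12,\frac12)$ at $-\frac12$.

Optional stopping for the martingale $e^{-2aZ_t}$ shows that the success probability $q$ satisfies $qe^a+(1-q)e^{-a}=1$. Thus $q=1/(1+e^a)$, with the case $a=0$ following by symmetry. To remain in the interval for another unit of time, the next observation must have absolute value at most $1$. This has probability less than $0.7$ for every $a$. ∎

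**The bounds (3).** A univariate polynomial of degree less than $\beta$ with zero average on $\beta$ consecutive intervals has $\beta$ distinct zeros, so it vanishes. Taking tensor products shows that $\mathcal I_Q$ is a well-defined linear map. By scaling, its norm is bounded independently of $n$, which is the first bound.

The map reproduces the Taylor polynomial of $U$ of degree $\beta-1$ at the centre of $Q$. On the stencil, this polynomial differs from $U$ by at most $CM2^{-\beta n}$. Applying the first bound to the difference gives the second. ∎

## C Proof of Theorem 5

**The pilot.** Let $\mathcal G$ be the event that $|\hat U(Q)-\bar U(Q)|\le\kappa j/\Lambda$ for all cells of all levels $1\le j\le n$. By Lemma 3 and a union bound,

$$
\mathbb P(\mathcal G^c)\le\sum_{j=1}^n2^{rj+1}\exp(-cSj^2/\Gamma_j).
$$

If $r\le2$, then $\Gamma_j\le j$, and so $\mathbb P(\mathcal G^c)\le Ce^{-cS}$ uniformly in $n$.

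If $r\ge3$, then (4) gives $\Gamma_j/j^2\le CS_*$ for all $j\le n$, and the sum is at most $2^{rn+2}e^{-cS/S_*}$. When $S\ge C_1S_*\log M$ with $C_1$ large, this is at most $Ce^{-cS/S_*}$, with a smaller $c$.

On $\mathcal G$ we have $|U_k-U|\le\kappa j_k$ for $k<K$. By (3), we also have $|U_K-U|\le2\kappa n\le2\kappa2^{K-1}$. Therefore

$$
|g_k|\le3\kappa2^k\qquad(0\le k<K). \tag{6}
$$

**Reversibility.** Condition on the pilot, and ignore the budget cap for now. Let $P_k$ be the transition kernel of $\mathrm{Move}_k$, and let $B_k$ be the kernel of one repetition, so that $P_k=B_k^{R_k}$.

The kernel $P_K$ is reversible for $\pi_K$. Suppose that $P_{k+1}$ is reversible for $\pi_{k+1}$. Since $\pi_k\propto e^{-g_k}\pi_{k+1}$, the measure of accepted moves of $B_k$ started from $\pi_k$ is proportional to

$$
\pi_{k+1}(dx)P_{k+1}(x,dy)\,\frac{e^{-g_k(x)}e^{-g_k(y)}}{e^{-g_k(x)}+e^{-g_k(y)}}.
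$$

This is symmetric in $x$ and $y$. Hence $B_k$ and $P_k$ are reversible for $\pi_k$.

**Mixing.** We claim that on $\mathcal G$,

$$
P_k(x,\cdot)\ge\tfrac12\pi_k\qquad\text{for all }x\text{ and }k. \tag{7}
$$

This holds for $k=K$. Suppose it holds for $k+1$, and put $A_k=e^{6\kappa2^k}$. By (6), $e^{-g_k(x)}+e^{-g_k(y)}\le2A_k\int e^{-g_k}d\pi_{k+1}$. Consequently,

$$
B_k(x,dy)\ge\frac12\pi_{k+1}(dy)\frac{e^{-g_k(y)}}{e^{-g_k(x)}+e^{-g_k(y)}}\ge\frac{\pi_k(dy)}{4A_k}.
$$

Since $\pi_k$ is invariant for $B_k$ and $R_k\ge3A_k$, we get $P_k(x,\cdot)\ge(1-e^{-3/4})\pi_k\ge\frac12\pi_k$. This proves (7).

Let $f=\phi-\bar\phi$. The case $k=0$ gives $\|P_0^if\|_\infty\le2^{-i}$, and hence $|\mathbb Ef(x_t)f(x_{t+i})|\le2^{-i}$. On $\mathcal G$, the uncapped algorithm therefore has MSE at most $3/T$ and bias at most $2^{-T}$.

**The budget.** Since $R_k\le4A_k$, one call of $\mathrm{Move}_0$ tosses

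$$
R_0\cdots R_k\le4^{k+1}e^{12\kappa2^k}
$$

coins at stage $k$. By (5), each observation for such a coin costs $4r4^{-j_k}\le8r\,2^{-2^k}$. One observation for every coin thus costs at most

$$
C_0=8r\sum_{k\ge0}4^{k+1}\big(e^{0.3}/2\big)^{2^k}<\infty,
$$

which does not depend on $n$.

The cost of $2T$ calls is $Y=\sum_ia_i\nu_i$, where $\nu_i$ is the number of observations used by the $i$th coin. The $a_i$ are deterministic, with $a_i\le4r$ and $\sum_ia_i\le2C_0T$. Lemma 4 gives $\mathbb E[e^{t\nu_i}\mid\text{past}]\le e^{Ct}$ for $0\le t\le1/4$. Hence $\mathbb Ee^{Y/(16r)}\le e^{CT}$, and for small enough $c_0$,

$$
\mathbb P(Y>S/2)\le e^{CT-S/(32r)}\le Ce^{-cS}.
$$

Finally, $|\hat\phi-\bar\phi|\le1$. The event $\mathcal G^c$ and the budget cap therefore add at most their probabilities to the MSE and to the bias. ∎

## D Proof of Theorem 6: Upper Bound

The bound is trivial when $S/S_*$ is bounded. By Theorem 5, it remains to treat

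$$
r\ge3,\qquad S_*\le S\le C_1S_*\log M,
$$

with $n$ larger than any fixed constant. In this range $n\ge cS/S_*$, so it suffices to achieve MSE at most $C(2^{-n/4}+e^{-cS/S_*})$. The pilot is now too noisy for a union bound over the finest cells, so we first reduce their number by a tournament.

Put $h=\kappa n$. A *leaf* is a level-$n$ cell of positive prior mass. On each leaf $Q$, let $\tilde U=\mathcal I_Q[\bar U]$, so that $|\tilde U-U|\le h$. Define the score

$$
V_Q=-\log\int_Qe^{-\tilde U}dp.
$$

To *read* $Q$ inside a cell $Q'\supset Q$ with variance $v$, measure $\bar U(\omega)-\bar U(Q')$ with variance $v$ for each $\omega$ in the stencil of $Q$. This costs at most $C\operatorname{side}(Q')^2/v$. Suppose the largest measurement error is $\xi$. By (3), we obtain a polynomial within $\Lambda\xi$ of $\tilde U-\bar U(Q')$ on $Q$, and hence an estimate of $V_Q-\bar U(Q')$ with error at most $\Lambda\xi$.

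**Step 1: a tournament.** Let $u=\lfloor n/(10r)\rfloor$, and call the cells of level $n-u$ that contain a leaf *blocks*. Each block has at most $2^{n/10}$ leaves.

In round $i=1,\dots,u$, each cell of level $n-i$ contains at most $2^r$ surviving leaves. Read them inside that cell with variance $v2^{-i/2}$, and keep only the one with the lowest estimated score. Since $r\ge3$, the total cost is at most

$$
\frac Cv\sum_{i\ge1}2^{(r-2)(n-i)}2^{i/2}\le\frac{C\,2^{(r-2)n}}v.
$$

By (4), the choice $v=Ch^2S_*/S$ makes this at most $S/4$.

Define $c_1$ by $2\Lambda c_1\sum_{i\ge1}2^{-i/8}=1$. Call a leaf $Q$ *good* if, in every round $i$, all measurements made for the cell containing $Q$ have errors at most $c_1h2^{-i/8}$. For each leaf,

$$
\mathbb P(Q\text{ is bad})\le C\sum_{i\ge1}\exp(-c2^{i/4}S/S_*)\le Ce^{-cS/S_*}. \tag{8}
$$

Let $Q$ be a good leaf in a block $B$, whose winner is $Q_B$. In round $i$, the score of the survivor in the cell containing $Q$ increases by at most $2\Lambda c_1h2^{-i/8}$. Thus $V_{Q_B}\le V_Q+h$. Moreover, if $f_Q$ is the polynomial obtained for $Q$ in the first round, then $f_Q-\tilde U$ oscillates by at most $h$ on $Q$.

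**Step 2: comparing the winners.** Run the pilot with depth $n-u$ and budget $S/4$. Spend another $S/4$, divided equally, on reading each winner inside its block. Adding the two results gives an estimate $\hat V_B$ of $V_{Q_B}$.

This step involves at most $C2^{rn}$ Gaussian errors, each with variance at most $C2^{(r-2)(n-u)}/S\le Cn^22^{-u}$. Except with probability $C2^{-n}$, we therefore have $|\hat V_B-V_{Q_B}|\le1$ for all blocks. Assume this from now on.

**Step 3: importance sampling.** Define a proposal $\rho$ as follows. Choose a block with probability proportional to $e^{-\hat V_B}$, then a uniformly random leaf $Q$ in it, and then a point from the distribution proportional to $e^{-f_Q}\mathbf 1_Q\,p$. The ratio $w=d\pi/d\rho$ exists.

Let $\tilde Z=\sum_Qe^{-V_Q}=\int e^{-\tilde U}dp$. Then $\sum_Be^{-\hat V_B}\le e\tilde Z$, and on a good leaf $Q$,

$$
\frac{d\rho}{dp}\ge\frac{e^{-V_Q-h-1}}{e\tilde Z}\cdot2^{-n/10}\cdot e^{-h}e^{V_Q-\tilde U}\ge e^{-2-4h}\,2^{-n/10}\,\frac{d\pi}{dp}.
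$$

Since $4h=n/10$, we have $w\le e^22^{n/4}$ on the good leaves.

Draw $k=\lceil2^{n/2}\rceil$ independent points $x_i$ from $\rho$, and measure each $U(x_i)-\bar U(\Theta)$ with variance $1$. This costs $rk$, which is at most $S/4$ for large $n$ because $S\ge S_*\ge c2^n/n^2$. If $\xi_i$ are the errors, the weights $W_i=w(x_i)e^{-\xi_i-1/2}$ are known up to a common factor. Return the points with these weights, normalized.

For a function $\psi$, put $\Delta(\psi)=k^{-1}\sum_iW_i\psi(x_i)-\int\psi\,d\pi$. Then

$$
\hat\phi-\bar\phi=\Delta(\phi)-\hat\phi\,\Delta(1).
$$

Let $H$ be the union of the bad leaves. Conditionally on Steps 1 and 2, for $\psi\in\{\phi,1\}$,

$$
\mathbb E\,\Delta(\psi\mathbf 1_{H^c})^2\le e^32^{n/4}/k,\qquad\mathbb E\,|\Delta(\psi\mathbf 1_H)|\le2\pi(H).
$$

We have $|\hat\phi-\bar\phi|\le1$, and $\min(1,a+b)^2\le2a^2+2b$ for $a,b\ge0$. The MSE is therefore at most $C(2^{-n/4}+\mathbb E\pi(H))$. By (8), $\mathbb E\pi(H)\le Ce^{-cS/S_*}$. ∎

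## E Proof of Theorem 6: Lower Bound

Take the uniform prior and $\phi=\phi_0$, and give every record the loss $U/N$. Additive constants in $U$ play no role here. The minibatch gradient is then exactly $\nabla U$, so the chain rule gives

$$
\mathrm{KL}(\mathbb P_U\|\mathbb P_{U'})=\frac12\,\mathbb E_U\sum_ts_t|\nabla U(\theta_t)-\nabla U'(\theta_t)|^2. \tag{9}
$$

The two error probabilities of any test between these laws sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). If the two posterior averages differ by $\Delta$, every estimator therefore has

$$
\mathrm{MSE}\ge\Delta^2e^{-\mathrm{KL}}/16 \tag{10}
$$

on one of the two databases.

**The first term.** Compare $U=0$ with $U'=a\theta^{(1)}$, where $a=S^{-1/2}\le1$. The posterior averages are $1/2$ and $1/(1+e^{-a/2})\ge1/2+a/10$. The divergence (9) is at most $1/2$, so (10) gives the bound $c/S$.

**The second term.** If $M$ is bounded, then $S_*\asymp1$ and the first term suffices. We may thus assume that $M$ is large.

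Fix a smooth function $b:\mathbb R^r\to[0,1]$ that equals $1$ for $|z|\le1/16$ and $0$ for $|z|\ge1/8$. Define a well centred at $x$ by

$$
U_x(\theta)=-C_2\,j\,b(2^j(\theta-x)).
$$

Here $C_2$ is chosen so that $e^{C_2j}$ times the volume of a ball of radius $2^{-j}/16$ is at least $100$ for all $j\ge1$. The derivatives of $U_x$ up to order $\beta$ are bounded by $Cj2^{\beta j}$. Take the largest $j$ for which this is at most $M$. Then $j2^{\beta j}\asymp M$, and so $2^{(r-2)j}/j^2\asymp S_*$.

Let $x$ range over the centres of the $2^{rj-1}$ level-$j$ cells in $\{\theta^{(1)}<1/2\}$. Each $U_x$ has $\bar\phi\ge0.99$. The wells have disjoint supports, and $|\nabla U_x|\le Cj2^j$. By (9),

$$
\min_x\mathrm{KL}(\mathbb P_0\|\mathbb P_{U_x})\le2^{1-rj}\sum_x\mathrm{KL}(\mathbb P_0\|\mathbb P_{U_x})\le\frac{CSj^24^j}{2^{rj}}\le\frac{CS}{S_*}. \tag{11}
$$

Now (10) gives the bound $ce^{-CS/S_*}$. ∎

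## F Proof of Proposition 7

As before, we may assume that $M$ is large. Let $y=(\frac34,\frac34)$, and for $x\in[\frac18,\frac14]^2$ put

$$
f_x(\theta)=\frac1j\sum_{i=0}^{j-1}b(2^i(\theta-x)).
$$

We compare $U=U_x+U_y$ with $U'=U+f_x$. Choose $j$ as in Section E, with a larger constant so that both potentials satisfy Assumption 1 after division by $N$. Then $j\asymp\log M$.

Under $U$, each half of the square contains one well, so $\bar\phi=1/2$. The function $f_x$ is nonnegative, equals $1$ on the first well, and vanishes on the right half. Each well has unnormalized mass $I\ge100$ under $U$. Under $U'$, the left half therefore has mass at most $I/e+1/2$ and the right half has mass at least $I$. Hence $\bar\phi<0.3$.

The gradients of the terms of $f_x$ are supported on annuli with disjoint interiors. In the plane, the integral of a squared gradient is invariant under dilation. Thus, for every $\theta$,

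$$
\int_{\mathbb R^2}|\nabla f_x(\theta)|^2dx\le C/j.
$$

The law of $(\theta_t,s_t)_t$ does not depend on $x$. Averaging (9) over $x$ therefore gives some $x$ with $\mathrm{KL}\le CS/j$, and (10) completes the proof. ∎

## G Proof of Theorem 8

We first show that privacy limits the budget spent on a flat posterior. Let $X_0$ have all losses equal to zero, and let $X_1$ replace one of them by $L\theta^{(1)}$. Put

$$
S_0=\frac{10(\epsilon+4)}{L^2},\qquad\Sigma_t=\sum_{i\le t}s_i,\qquad Y_t=\sum_{i\le t}s_iG_i^{(1)}.
$$

Let $\sigma$ be the first step with $\Sigma_\sigma>S_0$, and set $\sigma=\infty$ if there is none.

Given the past, $G_t^{(1)}$ has mean $m=0$ under $X_0$ and mean $m=L$ under $X_1$. Its minibatch part is constant if $\tau=N$, and otherwise lies in an interval of length $M/\tau\le s_t^{-1/2}$. By Hoeffding's lemma,

$$
\exp\big(\lambda(Y_t-m\Sigma_t)-\tfrac58\lambda^2\Sigma_t\big)
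$$

is a supermartingale under the corresponding database, for every real $\lambda$. Taking $\lambda=\pm2L/5$ shows that both

$$
\mathbb P_{X_0}(\sigma<\infty,\ Y_\sigma>L\Sigma_\sigma/2)\quad\text{and}\quad\mathbb P_{X_1}(\sigma<\infty,\ Y_\sigma\le L\Sigma_\sigma/2)
$$

are at most $e^{-L^2S_0/10}=e^{-\epsilon-4}$. Applying differential privacy to the second event gives

$$
\mathbb P_{X_0}(\sigma<\infty)\le2e^{-4}+0.1<0.14.
$$

Now stop the sampler just before it observes $G_\sigma$. The stopped sampler has budget $S_0$, and it determines the event $E=\{\sigma=\infty,\ \hat\phi\le3/4\}$. By the MSE assumption and Markov's inequality,

$$
\mathbb P_{X_0}(E)\ge1-0.14-0.16=0.7,\qquad\mathbb P_{U_x}(E)\le\frac{0.01}{0.24^2}<0.2
$$

for every well $U_x$ of Section E. By Pinsker's inequality, every divergence in (11), computed for the stopped sampler, is at least $1/2$. Hence $S_0\ge cS_*$, that is, $\epsilon\ge cL^2S_*-4$. ∎
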